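\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{hyperref}
\usepackage[margin=2cm]{geometry}

\title{On the tangent cone to the variety of tensors of bounded border rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ur}{\underline{r}}
\newcommand{\ovr}{\overline{r}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\tc}[2]{T_{\cE_{\le #1}}(#2)}
\DeclareMathOperator{\rank}{rk}
\DeclareMathOperator{\brk}{brk}
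\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\inlim}{\underline{Lim}}
\DeclareMathOperator*{\outlim}{\overline{Lim}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\maketitle

\begin{abstract}
At a matrix of rank $\ur$, every tangent vector to the set of matrices of rank at most $\ur+k$ is the sum of a tangent vector to the fixed-rank manifold and a matrix of rank at most $k$. This formula and the known bounds on the inner and outer limits of the tangent cone are basic tools of low-rank optimization. In this paper, we determine what remains of them for the canonical polyadic rank of real or complex tensors of order $d \ge 3$, at a tensor whose factors are linearly independent. We prove that they hold up to a universal constant: the tangent cone and its outer limit are contained in the sum of the tangent space and the set of tensors of border rank at most $518k$, whatever $\ur$, the order and the dimensions. We also prove that a constant larger than one is necessary. More precisely, for fixed $d$ and large $k$, the border rank needed beyond $k$ is of exact order $\min\{\ur,k\}$. We deduce that a decomposition with $k$ superfluous terms recovers all but $O(k)$ of the true terms at a Lipschitz rate, even if other terms diverge. Finally, we show that the border rank of the direct sum of any tensor $D$ and the unit tensor of rank $s$ is at least $s+\frac{1}{18}\brk D$, and that some $D$ of border rank $O(s)$ keeps its border rank under direct sum with every tensor of border rank at most $s$.
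\end{abstract}

\section{Introduction}
\label{sec:Introduction}
A method that minimizes a function under an upper bound on the rank has to cope with the points where the bound is not active, because the feasible set is singular there. The directions available at such a point form the tangent cone, and the behavior of the method depends on how that cone varies nearby \cite{SU15,LKB23,OGA26}. For matrices, both questions are settled. If $X$ has rank $\ur$ and $\cT_X$ is the tangent space at $X$ to the fixed-rank manifold, then \cite[Theorem~3.2]{SU15}
\begin{equation}
\label{eq:Matrix}
T_{\R_{\le \ovr}^{m \times n}}(X) = \cT_X + \R_{\le \ovr-\ur}^{m \times n}.
\end{equation}
Olikier and Absil \cite[Theorem~4.1]{OA22} proved that, along every sequence of matrices of rank at most $r$ converging to $X$, the inner and outer limits of this cone lie between $\cT_X + \R_{\le \ovr-r}^{m \times n}$ and $\cT_X + \R_{\le \ovr+r-2\ur}^{m \times n}$. Tangent cones are also known for the tensor train and Tucker formats \cite{Kut18,GPY25}, which are defined by conditions on ranks of matrices.

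The canonical polyadic format is different. Its feasible set $\cE_{\le \ovr}$, the set of tensors of border rank at most $\ovr$, has no known system of equations in general, its singularities are understood only for very small $\ovr$ \cite{JJ26}, and the terms of a decomposition can diverge while their sum converges \cite{dSL08}. Over $\Cx$, Ciliberto and Russo \cite[Theorem~3.1]{CR06} showed that the analogue of the right-hand side of \eqref{eq:Matrix} gives one irreducible component of the tangent cone at a general point of rank $\ur$. For secant varieties of curves of large degree, that component is the whole cone \cite[Theorem~3.2]{ENP26}. For tensors, the only outer bounds that we know of are those obtained by flattening and the obvious bound $\cE_{\le \ovr+\ur}$, which is of little use when $\ovr-\ur$ is much smaller than $\ur$.

In this paper, we show that the matrix results hold for tensors up to a constant factor and no better. Section~\ref{sec:Preliminaries} gathers background material. Section~\ref{sec:RankOne} contains our main tool, a statement on limits of spaces spanned by rank-one matrices which we derive from the Erd\H{o}s--Ko--Rado theorem. Our main result, Theorem~\ref{thm:Main}, is stated and proven in Section~\ref{sec:Main}. At a tensor with linearly independent factors, it bounds the inner and outer limits of the tangent cone in terms of rank differences only, and it gives the order of magnitude of the error in \eqref{eq:Matrix}. We do not obtain an exact formula for the cone, and we have not tried to optimize the constants. In Section~\ref{sec:Complementary}, we draw consequences for overparametrized decompositions and for the Clarke tangent cone. Section~\ref{sec:Additivity} translates our results into lower and upper bounds on the border rank of direct sums.

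\section{Preliminaries}
\label{sec:Preliminaries}
In this section, we fix the notation for tensors in Section~\ref{subsec:Tensors}, discuss limits of sets in Section~\ref{subsec:Limits} and tangent cones in Section~\ref{subsec:Cones}, and quote a theorem of extremal set theory in Section~\ref{subsec:EKR}.

\subsection{The space of tensors and some of its subsets}
\label{subsec:Tensors}
Throughout, $\F$ is $\R$ or $\Cx$, $d \ge 3$, and $\cE := \F^{n_1} \otimes \dots \otimes \F^{n_d}$ carries the Frobenius norm. The $d$ spaces in this product are the \emph{modes}. We write $[h] := \{1,\dots,h\}$. A tensor $x^1 \otimes \dots \otimes x^d$, possibly zero, is \emph{elementary}. The set $\cE_{\le r}$ is the closure of the set of sums of $r$ elementary tensors, and the \emph{border rank} $\brk Y$ is the least $r$ such that $Y \in \cE_{\le r}$. Clearly, $\cE_{\le r} + \cE_{\le r'} \subseteq \cE_{\le r+r'}$. A \emph{slice} of a tensor along a mode is its contraction with a linear form in that mode.

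The border rank does not increase if a linear map is applied in each mode, if several modes are merged into one, or if the scalars are extended from $\R$ to $\Cx$. In particular, it does not depend on the ambient space, and it is at least the rank of every \emph{flattening}, i.e., of every matrix obtained by merging the modes into two. The \emph{direct sum} $Y \oplus Y'$ is the sum of $Y$ and $Y'$ placed in complementary subspaces in every mode. The \emph{unit tensor} of rank $s$ is $I_s := \sum_{q=1}^s \zeta_q^{\otimes d}$, where $\zeta_1,\dots,\zeta_s$ is the standard basis of $\F^s$.

If deleting one mode from the $h$ terms of a sum of elementary tensors leaves linearly dependent tensors, then the sum can be rewritten with $h-1$ terms. This yields the following fact.
\begin{itemize}
\item[(F1)] If a tensor of border rank $h$ is the limit of a sequence of sums of $h$ elementary tensors, then, far enough in the sequence, deleting any one mode leaves $h$ linearly independent tensors.
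\end{itemize}

For $1 \le r \le \min_\ell n_\ell$, we let $\cM_r$ denote the set of all tensors
\begin{equation}
\label{eq:X}
X = \sum_{p=1}^r \xi_p, \qquad \xi_p = x_p^1 \otimes \dots \otimes x_p^d,
\end{equation}
such that $x_1^\ell,\dots,x_r^\ell$ are linearly independent for every $\ell \in [d]$. This set is an orbit of the product of the general linear groups, it is dense in $\cE_{\le r}$, and it plays the role of the fixed-rank manifold. Its tangent space $\cT_X$ at $X$ consists of the velocities at $t=0$ of the curves $t \mapsto \big(\bigotimes_\ell (\mathrm{Id}+tA_\ell)\big) X$ with $A_\ell \in \F^{n_\ell \times n_\ell}$. Equivalently, $\cT_X$ is the sum of the tangent spaces at $\xi_1,\dots,\xi_r$ to the smooth manifold of nonzero elementary tensors.

\subsection{Inner and outer limits, limits of linear subspaces}
\label{subsec:Limits}
Sequences are indexed by $i \ge 1$, and $O(\cdot)$ and $o(\cdot)$ refer to $i \to \infty$. Given nonempty sets $S_i$, the \emph{inner limit} $\inlim_{i} S_i$ and the \emph{outer limit} $\outlim_{i} S_i$ consist respectively of the limits and of the cluster points of the sequences $(y_i)$ with $y_i \in S_i$ \cite[Chapter~4]{RW98}.

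We say that linear subspaces $S_i$ of a finite-dimensional space \emph{converge} to $S$ if they have the dimension of $S$ and converge to it in the Grassmann manifold. Then, $S$ is both their inner and their outer limit \cite[Proposition~6.1]{OA22}, and the annihilators $S_i^\perp$, taken in the dual space, converge to $S^\perp$. Every sequence of subspaces has a convergent subsequence, which implies the following fact.
\begin{itemize}
\item[(F2)] Let $t_i > 0$ and let finitely many vectors $y_{p,i}$ be at distance $O(t_i)$ from a subspace $S_i$ of dimension at most $\kappa$. If $\norm{y_{p,i}}/t_i \to \infty$ and $y_{p,i}/\norm{y_{p,i}} \to y_p$ for every $p$, then the vectors $y_p$ span a space of dimension at most $\kappa$.
\end{itemize}

\subsection{Tangent cones}
\label{subsec:Cones}
The \emph{tangent cone} $T_S(X)$ to a set $S$ at $X \in S$ is the set of all limits of sequences $(V_i)$ such that $X+t_iV_i \in S$ for some positive $t_i \to 0$ \cite[Definition~6.1]{RW98}. The next proposition relates tangent vectors to direct sums.

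\begin{proposition}
\label{prop:Block}
Let $\F^{n_\ell} = A_\ell \oplus B_\ell$ for every $\ell \in [d]$, and let $\pi$ be the associated projection of $\cE$ onto $\bigotimes_\ell B_\ell$. If $X \in \cE_{\le r} \cap \bigotimes_\ell A_\ell$ and $V \in \tc{r}{X}$, then $\brk(X \oplus \pi V) \le r$.
\end{proposition}

\begin{proof}
Let $X+t_iV_i \in \cE_{\le r}$ with $t_i \to 0^+$ and $V_i \to V$. In every mode, multiply $B_\ell$ by $t_i^{-1/d}$ and leave $A_\ell$ fixed. A block of $V_i$ involving $j$ of the spaces $B_\ell$ then has the coefficient $t_i^{1-j/d}$. Hence, the resulting elements of $\cE_{\le r}$ converge to $X+\pi V$.
\end{proof}

\subsection{Intersecting families}
\label{subsec:EKR}
A family $\cF$ of subsets of $[h]$ is \emph{$t$-intersecting} if $|J \cap J'| \ge t$ for all $J,J' \in \cF$. We use the following weighted form of the Erd\H{o}s--Ko--Rado theorem \cite{FT99,Fri08}. It is the case $p=\frac13$ of the bound $p^t$, which holds for all $p < \frac{1}{t+1}$ \cite{Fri08} and hence, by continuity, for $p = \frac{1}{t+1}$.

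\begin{theorem}
\label{thm:EKR}
Let $t \in \{1,2\}$, and let $J \subseteq [h]$ contain each element independently with probability $\frac13$. If $\cF$ is $t$-intersecting, then $J \in \cF$ with probability at most $3^{-t}$.
\end{theorem}

\section{On limits of spaces spanned by rank-one matrices}
\label{sec:RankOne}
In this section, all vector spaces are finite-dimensional over $\F$, and matrices are elements of a tensor product of two of them.

Studying border rank through the limit of the span of the terms is classical; see \cite{BL13,BB21}. The difficulty is that a rank-one matrix in the limit space need not be a limit of the spanning matrices. The following result shows that, if the limit space is almost diagonal, then this happens for few diagonal matrices.

\begin{proposition}
\label{prop:Span}
Let $h,c \in \N$. For every $i$, let $u_{j,i} \otimes v_{j,i}$, $j \in [h]$, be linearly independent matrices, and assume that their span converges to $E$. Let $(a_p)_{p \in P}$ and $(b_p)_{p \in P}$ be two linearly independent families, and $\Delta := \spn\{a_p \otimes b_p \mid p \in P\}$. If $\dim(E \cap \Delta) \ge h-c$, then, along a subsequence, at least $h-18c$ indices $p \in P$ are \emph{attained}, in the sense that $\F u_{j,i} \to \F a_p$ and $\F v_{j,i} \to \F b_p$ for some $j \in [h]$.
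\end{proposition}

\begin{proof}
Pass to a subsequence along which, for every $J \subseteq [h]$, the spans of the $u_{j,i}$, of the $v_{j,i}$ and of the $u_{j,i} \otimes v_{j,i}$, with $j \in J$, converge. Call the limits $U_J$, $V_J$ and $E_J$. The first two have dimension at most $|J|$, the third has dimension $|J|$, and $E_J \subseteq E \cap (U_J \otimes V_J)$. Identify $\Delta$ with $\F^P$, write $J^c := [h] \setminus J$, and set
\begin{equation*}
Z_J := E_J \cap \Delta, \qquad A_J := \{p \mid a_p \in U_J\}, \qquad B_J := \{p \mid b_p \in V_J\}.
\end{equation*}
Let $S_J$ be the set of all $p$ such that the coordinate $z \mapsto z_p$ is not identically zero on $Z_J$. Then,
\begin{equation*}
\dim Z_J \ge |J|-c, \qquad S_J \subseteq A_J \cap B_J, \qquad |A_J| \le |J|, \qquad |B_J| \le |J|.
\end{equation*}

We first prove that, for every $J$,
\begin{equation}
\label{eq:Overlap}
|B_J \cap A_{J^c}| \le c.
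\end{equation}
Fix $\beta \in V_J^\perp$ such that $\beta(b_p) \ne 0$ for all $p \notin B_J$. For every $\alpha \in U_{J^c}^\perp$, the form $\alpha \otimes \beta$ is a limit of forms vanishing on all the $u_{j,i} \otimes v_{j,i}$, so it vanishes on $E$. Thus, the linear map $\alpha \mapsto (\alpha(a_p)\beta(b_p))_{p \in P}$ sends $U_{J^c}^\perp$ into the annihilator of $Z_{[h]} \subseteq \F^P$, whose dimension is at most $|P|-h+c$. The rank of this map is
\begin{equation*}
\dim\big(U_{J^c} + \spn\{a_p \mid p \notin B_J\}\big) - \dim U_{J^c}
\ge |P|-|B_J|+|B_J \cap A_{J^c}|-|J^c|
\ge |P|-h+|B_J \cap A_{J^c}|,
\end{equation*}
and \eqref{eq:Overlap} follows.

Next, partition $S_J$ into classes of indices whose coordinates are proportional on $Z_J$. Say that $p$ is \emph{isolated} in $J$ if $\{p\}$ is a class. If there are $\nu_1$ such classes and $\nu_2$ others, then $\nu_1+\nu_2 \ge \dim Z_J \ge |J|-c$ and $\nu_1+2\nu_2 \le |J|$, so $\nu_1 \ge |J|-2c$. Define
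\begin{equation*}
\cF_p := \{J \subseteq [h] \mid p \text{ is isolated in } J \text{ and } p \notin A_{J^c} \cup B_{J^c}\}.
\end{equation*}
By \eqref{eq:Overlap} applied to $J$ and to $J^c$, every $J$ belongs to at least $|J|-4c$ of these families. At most $h$ of the families are nonempty, since $\cF_p \ne \emptyset$ implies $p \in A_{[h]}$.

Let $J,J' \in \cF_p$. These sets meet, since otherwise $p \in A_J \subseteq A_{J'^c}$. We claim that $p$ is attained if $J \cap J'$ is a singleton $\{j\}$. Choose $\alpha \in U_{J'^c}^\perp$ with $\alpha(a_p) = 1$, and write it as a limit of forms $\alpha_i$ vanishing on $u_{j',i}$ for all $j' \notin J'$. Contracting $\alpha_i$ with a linear combination of the $u_{j',i} \otimes v_{j',i}$, $j' \in J$, gives a multiple of $v_{j,i}$. In the limit,
\begin{equation*}
\sum_{p' \in P} z_{p'} \alpha(a_{p'}) b_{p'} \in V_{\{j\}} \qquad \text{for all } z \in Z_J.
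\end{equation*}
As $p \in S_J$, the line $V_{\{j\}}$ is spanned by a vector $\sum_{p'} \gamma_{p'} b_{p'}$ with $\gamma_p = 1$, and $z_{p'}\alpha(a_{p'}) = \gamma_{p'} z_p$ for all $z \in Z_J$. Since $p$ is isolated in $J$, this forces $\gamma_{p'} = 0$ for $p' \ne p$. Hence, $V_{\{j\}} = \F b_p$. Exchanging the two factors gives $U_{\{j\}} = \F a_p$, which proves the claim.

Thus, every $\cF_p$ is $1$-intersecting, and it is $2$-intersecting unless $p$ is attained. Let $\nu$ be the number of attained indices. Counting the families that contain the random set of Theorem~\ref{thm:EKR} and taking expectations, we obtain $\frac{h}{3}-4c \le \frac{h}{9} + \frac{2\nu}{9}$, that is, $\nu \ge h-18c$.
\end{proof}

The next two propositions are elementary. They control the size of the terms once their directions are known.

\begin{proposition}
\label{prop:Diagonal}
Let $v_{p,i} \to v_p$ and $w_{p,i} \to w_p$ for $p \in P$, where $(v_p)_{p \in P}$ and $(w_p)_{p \in P}$ are linearly independent. Let $t_i > 0$ and let $R_i$ be a sum of $\kappa$ elementary tensors of order three. If
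\begin{equation*}
\sum_{p \in P} y_{p,i} \otimes v_{p,i} \otimes w_{p,i} = R_i + O(t_i),
\end{equation*}
then, along a subsequence, $y_{p,i} = O(t_i)$ for all but at most $\kappa$ indices $p$.
\end{proposition}

\begin{proof}
Contracting the second mode with bounded forms dual to $(v_{p,i})_{p \in P}$ shows that the matrices $y_{p,i} \otimes w_{p,i}$ are at distance $O(t_i)$ from a common space of dimension at most $\kappa$. Along a subsequence, for every $p$, either $y_{p,i} = O(t_i)$, or $\norm{y_{p,i}}/t_i \to \infty$ and $y_{p,i}/\norm{y_{p,i}}$ has a limit $y_p$. The matrices $y_p \otimes w_p$ arising in the second case are linearly independent, so (F2) concludes the proof.
\end{proof}

The last proposition is a version of \eqref{eq:Matrix} in which several scales are allowed.

\begin{proposition}
\label{prop:Schur}
Let $u_{p,i} \to u_p$, $v_{p,i} \to v_p$ and $|\lambda_{p,i}| \to \infty$ for $p \in H$, where $(u_p)_{p \in H}$ and $(v_p)_{p \in H}$ are linearly independent, and let $L_i \to L$ be matrices. If $L_i + \sum_{p \in H} \lambda_{p,i} u_{p,i} \otimes v_{p,i}$ has rank at most $\kappa$ for every $i$, then the restriction of the bilinear form $L$ to $\{u_p \mid p \in H\}^\perp \times \{v_p \mid p \in H\}^\perp$ has rank at most $\kappa-|H|$. In particular, $\rank L \le \kappa+|H|$.
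\end{proposition}

\begin{proof}
After applying isomorphisms that tend to the identity, we may assume that $u_{p,i} = u_p$ and $v_{p,i} = v_p$. In bases extending these families, the matrix is $\left[\begin{smallmatrix} \Lambda_i+A_i & B_i \\ C_i & D_i \end{smallmatrix}\right]$, where $A_i$, $B_i$, $C_i$ and $D_i$ converge and $(\Lambda_i+A_i)^{-1} \to 0$. The Schur complement $D_i - C_i(\Lambda_i+A_i)^{-1}B_i$ has rank at most $\kappa-|H|$ and converges to the restriction of $L$. Restoring $|H|$ rows and $|H|$ columns adds at most $2|H|$ to the rank.
\end{proof}

\section{Main result}
\label{sec:Main}
In this section, $\ur \le r \le \ovr$ are positive integers, $X = \sum_{p=1}^{\ur} \xi_p \in \cM_{\ur}$ is as in \eqref{eq:X}, and
\begin{equation*}
k := \ovr-\ur, \qquad c_d := 1320\,d^3.
\end{equation*}
We prove the following result on the tangent cone to $\cE_{\le \ovr}$ at $X$ and near $X$.

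\begin{theorem}
\label{thm:Main}
If $X_i \in \cE_{\le r}$ and $X_i \to X$, then
\begin{equation}
\label{eq:Bounds}
\cT_X + \cE_{\le \ovr-r}
\subseteq \inlim_{i \to \infty} \tc{\ovr}{X_i}
\subseteq \outlim_{i \to \infty} \tc{\ovr}{X_i}
\subseteq \cT_X + \cE_{\le 518k}.
\end{equation}
Moreover, if $r < \ovr \le \min_\ell n_\ell$ and $s := \min\{r, \lfloor (\ovr-r)/c_d \rfloor\}$, then there exists $D \in \cE$ such that
\begin{equation}
\label{eq:Sharp}
D \in \tc{\ovr}{Z} \text{ for all } Z \in \cE_{\le r}
\qquad \text{and} \qquad
D \notin \overline{\cT_X + \cE_{\le \ovr-r+s-1}}.
\end{equation}
Thus, if $\ur < \ovr \le \min_\ell n_\ell$, then $\tc{\ovr}{X}$ contains $\cT_X + \cE_{\le k}$, and the least integer $e$ such that $\tc{\ovr}{X} \subseteq \cT_X + \cE_{\le k+e}$ satisfies
\begin{equation}
\label{eq:Excess}
\min\{\ur, \lfloor k/c_d \rfloor\} \le e \le \min\{2\ur, 517k\}.
\end{equation}
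\end{theorem}

The bounds \eqref{eq:Excess} follow from \eqref{eq:Bounds} and \eqref{eq:Sharp} with $r = \ur$ and $X_i = X$, together with the inclusion $\tc{\ovr}{X} \subseteq \cE_{\le \ovr+\ur}$, which holds because $(Z-X)/t \in \cE_{\le \ovr+\ur}$ for all $Z \in \cE_{\le \ovr}$ and $t > 0$. We prove \eqref{eq:Bounds} in Section~\ref{subsec:Bounds} and \eqref{eq:Sharp} in Section~\ref{subsec:Sharp}. Both proofs rest on Proposition~\ref{prop:Span} and are outlined in Table~\ref{tab:Scheme}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Statement & Proven in & Based on\\
\hline
Bound on the inner limit in \eqref{eq:Bounds} & Proposition~\ref{prop:Inner} & the group action\\
Bound on the outer limit in \eqref{eq:Bounds} & Proposition~\ref{prop:Outer} & Lemmas~\ref{lem:Terms} and \ref{lem:Rate}\\
$D$ is tangent in \eqref{eq:Sharp} & Propositions~\ref{prop:Upper} and \ref{prop:Sharp} & Proposition~\ref{prop:Block}\\
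$D$ has large border rank in \eqref{eq:Sharp} & Propositions~\ref{prop:Lower} and \ref{prop:Sharp} & Lemmas~\ref{lem:Rational}, \ref{lem:Expansion} and \ref{lem:Rigid}\\
\hline
\end{tabular}
\caption{Outline of the proof of Theorem~\ref{thm:Main}.}
\label{tab:Scheme}
\end{table}

\subsection{Proof of the bounds \eqref{eq:Bounds}}
\label{subsec:Bounds}
We show in Lemma~\ref{lem:Terms} that most terms of a decomposition close to $X$ are close to terms of $X$, and in Lemma~\ref{lem:Rate} that most of them depend on their sum in a Lipschitz way. In both proofs, we merge the modes $3,\dots,d$ and write $\xi_p = u_p \otimes v_p \otimes w_p$. Each of the three families $(u_p)$, $(v_p)$ and $(w_p)$ is linearly independent.

\begin{lemma}
\label{lem:Terms}
Let $Y_i = \sum_{j=1}^{\ovr} Q_{j,i} \to X$, where the $Q_{j,i}$ are elementary. Along a subsequence and after reordering the terms, $Q_{p,i} \to \xi_p$ for all but at most $18k$ indices $p \in [\ur]$.
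\end{lemma}

\begin{proof}
Write $Q_{j,i} = u_{j,i} \otimes v_{j,i} \otimes w_{j,i}$. By enlarging the spaces and moving each term by at most $1/i$, which does not affect the conclusion, we may assume that the $\ovr$ matrices $v_{j,i} \otimes w_{j,i}$ are linearly independent. Along a subsequence, their span converges. The limit contains the slices of $X$ along the first mode, hence every $v_p \otimes w_p$. We apply Proposition~\ref{prop:Span} with $h = \ovr$ and $c = k$. After reordering the terms and rescaling their factors, we obtain $P \subseteq [\ur]$ with $|P| \ge \ovr-18k$ such that $v_{p,i} \to v_p$ and $w_{p,i} \to w_p$ for all $p \in P$.

Let $R_i$ be the sum of the at most $18k$ terms whose index is not in $P$. Then,
\begin{equation*}
\sum_{p \in P} (u_{p,i}-u_p) \otimes v_{p,i} \otimes w_{p,i} - \sum_{p \in [\ur] \setminus P} u_p \otimes v_p \otimes w_p = -R_i + o(1).
\end{equation*}
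By Proposition~\ref{prop:Diagonal}, the first factor tends to zero in all but at most $18k$ of the $\ur$ terms on the left. For each of the corresponding indices, $p \in P$ and $u_{p,i} \to u_p$.
\end{proof}

\begin{lemma}
\label{lem:Rate}
Let $Y_i = \sum_{j=1}^{\ovr} Q_{j,i}$ and $Y'_i = \sum_{j=1}^{\ovr} Q'_{j,i}$ be sums of elementary tensors converging to $X$, and assume that $Y_i-Y'_i = O(t_i)$ with $t_i \to 0^+$. Along a subsequence and after reordering the terms, at least $\ovr-259k$ indices $p \in [\ur]$ satisfy
\begin{equation*}
Q_{p,i} \to \xi_p, \qquad Q'_{p,i} \to \xi_p, \qquad Q_{p,i}-Q'_{p,i} = O(t_i).
\end{equation*}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:Terms}, the first two properties hold on a set $P$ with $|P| \ge \ur-36k = \ovr-37k$. After applying in the three modes isomorphisms that tend to the identity, we may assume that $Q'_{p,i} = \xi_p$ for $p \in P$. Then,
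\begin{equation}
\label{eq:Difference}
\sum_{p \in P} (u_{p,i} \otimes v_{p,i} \otimes w_{p,i} - u_p \otimes v_p \otimes w_p) = R_i + O(t_i),
\end{equation}
where $R_i$ is a sum of $\kappa := 74k$ elementary tensors and the factors of $Q_{p,i}$ converge to those of $\xi_p$. Extend $(v_p)_{p \in P}$ and $(w_p)_{p \in P}$ to bases, and rescale the factors so that the $p$th coordinates of $v_{p,i}$ and $w_{p,i}$ equal one.

Let $y_{p,i}$ be the matrix $v_{p,i} \otimes w_{p,i}$ with its entries $(p',p')$, $p' \in P$, replaced by zero. Contract the first mode of \eqref{eq:Difference} with bounded forms dual to $(u_{p,i})_{p \in P}$ and erase the same entries. This shows that the $y_{p,i}$ are at distance $O(t_i)$ from a common space of dimension at most $\kappa$. The $p$th column and row of $y_{p,i}$ are $v_{p,i}-v_p$ and $w_{p,i}-w_p$, and its other entries are $O(\norm{v_{p,i}-v_p}\,\norm{w_{p,i}-w_p})$.

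Along a subsequence, there is $P_0 \subseteq P$ such that $y_{p,i} = O(t_i)$ for $p \notin P_0$, whereas $\norm{y_{p,i}}/t_i \to \infty$ and $y_{p,i}/\norm{y_{p,i}} \to y_p$ for $p \in P_0$. By (F2), there are at most $\kappa$ positions whose entries determine the elements of $\spn\{y_p \mid p \in P_0\}$. Each $y_p$ is nonzero at one of these positions. As $y_p$ is supported on the $p$th row and column, a position serves at most two indices $p$. Hence, $|P_0| \le 2\kappa$.

For $p \in P \setminus P_0$, we have $Q_{p,i} = u_{p,i} \otimes v_p \otimes w_p + O(t_i)$, so \eqref{eq:Difference} becomes
\begin{equation*}
\sum_{p \in P \setminus P_0} (u_{p,i}-u_p) \otimes v_p \otimes w_p - \sum_{p \in P_0} u_p \otimes v_p \otimes w_p = R_i - \sum_{p \in P_0} Q_{p,i} + O(t_i).
\end{equation*}
By Proposition~\ref{prop:Diagonal}, all but at most $3\kappa = 222k$ indices $p \in P$ satisfy $p \notin P_0$ and $u_{p,i}-u_p = O(t_i)$. These indices have the third property.
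\end{proof}

\begin{proposition}
\label{prop:Inner}
The first inclusion of \eqref{eq:Bounds} holds.
\end{proposition}

\begin{proof}
Let $A_\ell \in \F^{n_\ell \times n_\ell}$ and $Y \in \cE_{\le \ovr-r}$. The curve $t \mapsto \big(\bigotimes_\ell (\mathrm{Id}+tA_\ell)\big) X_i + tY$ lies in $\cE_{\le \ovr}$, so its velocity at $t=0$ belongs to $\tc{\ovr}{X_i}$. These velocities converge to the sum of $Y$ and the element of $\cT_X$ defined by $A_1,\dots,A_d$.
\end{proof}

\begin{proposition}
\label{prop:Outer}
The last inclusion of \eqref{eq:Bounds} holds.
\end{proposition}

\begin{proof}
Let $V$ be in the outer limit. By the definition of the tangent cone and the density in $\cE_{\le \ovr}$ of the sums of $\ovr$ elementary tensors, there are such sums $Y_i \to X$ and $Y'_i \to X$, and numbers $t_i \to 0^+$, such that $(Y_i-Y'_i)/t_i \to V$. For every index $p$ given by Lemma~\ref{lem:Rate}, the quotient $(Q_{p,i}-Q'_{p,i})/t_i$ converges along a subsequence. Its limit is tangent at $\xi_p$ to the smooth manifold of nonzero elementary tensors, and therefore belongs to $\cT_X$. What remains of $(Y_i-Y'_i)/t_i$ is a convergent sequence of sums of at most $2 \cdot 259k$ elementary tensors.
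\end{proof}

\subsection{Proof of the sharpness statement \eqref{eq:Sharp}}
\label{subsec:Sharp}
Until Proposition~\ref{prop:Sharp}, $s$ and $\rho$ are arbitrary positive integers with $\rho \ge c_d s$. We construct a real tensor $D$ such that $\brk(D \oplus I_s) = \brk D = \rho$ over both fields. Like the tensors of Sch\"onhage \cite{Sch81}, it arises by perturbing a linear relation between elementary tensors. The use of spaces of functions whose products satisfy orthogonality relations to produce a unit tensor is reminiscent of the triorthogonal codes of \cite{BH12}.

Set $\sigma := (d-1)s$, $m := 220\sigma$ and $G := [\rho]$. Since $\rho \ge 6d^2m$, we have $\rho-3m \ge 2d((2d+2)m+1)$. We choose integers $\eta_p$, $p \in G$, with the following property.
\begin{itemize}
\item[(G)] No nonzero polynomial in $\Cx[x,y]$ of degree at most $(2d+2)m$ in $x$ and at most $2d-1$ in $y$ vanishes at $\rho-3m$ of the points $(p,\eta_p)$.
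\end{itemize}
To see that this is possible, consider any $2d((2d+2)m+1)$ elements of $G$. The determinant of the corresponding evaluation map is a polynomial in $\eta$. It is nonzero when $\eta$ takes $2d$ distinct values $(2d+2)m+1$ times each. It thus suffices to choose $\eta$ outside the zero sets of finitely many nonzero polynomials.

For $f \in \F(x)[y]$, we write $f(p) := f(p,\eta_p)$. Functions on $G$ are multiplied pointwise. Let $\cP_n$ be the space of polynomials in $x$ of degree at most $n$, and define
\begin{gather*}
\omega := \prod_{q=1}^s (x+q)^{d-1}, \qquad \cQ_n := \omega^{-1}\cP_{n+\sigma} \supseteq \cP_n,\\
\cB := \cP_m \oplus y\cP_m, \qquad \Pi := \cP_{(d-1)m} \oplus \bigoplus_{j=1}^{d-1} y^j \cQ_{(d-1)m}.
\end{gather*}
The products of $n$ elements of $\cB$ span $\cB^n := \bigoplus_{j=0}^n y^j\cP_{nm}$, and $\cB^n \subseteq \Pi$ for $n \le d-1$. By (G), a nonzero element of $\Pi$ is nonzero at more than $3m$ points of $G$. We can therefore regard $\Pi$ as a subspace of $\F^G$.

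For $p \in G$, let $a_p \in \F^G/\Pi$ be the class of the indicator function of $p$, and let $b_p \in \cB^*$ be the evaluation at $p$. Any $m+1$ of the $a_p$ are linearly independent by what precedes. Any $m+1$ of the $b_p$ are linearly independent because $\cP_m \subseteq \cB$, and the same then holds for their tensor powers. Let $C$ be a space with a basis $(\gamma_p)_{p \in G}$, let $W_1 := (\F^G/\Pi) \oplus C$ and $W := \cB^* \oplus C$, and define
\begin{equation}
\label{eq:D}
D := \frac{\mathrm{d}}{\mathrm{d}t}\Big|_{t=0} \sum_{p \in G} (a_p+t\gamma_p) \otimes (b_p+t\gamma_p)^{\otimes (d-1)} \in W_1 \otimes W^{\otimes (d-1)}.
\end{equation}
The tensor obtained for $\F = \Cx$ is the complexification of that obtained for $\F = \R$. Finally, for $\mu \in \F^G$, set
\begin{equation*}
\Phi_n(\mu) := \sum_{p \in G} \mu(p)\, a_p \otimes b_p^{\otimes n}.
\end{equation*}
Contracting the last $n$ modes of $\Phi_n(\mu)$ with $f_1,\dots,f_n \in \cB$ gives the class of $f_1 \cdots f_n \mu$ modulo $\Pi$. In the rest of this section, a tensor is viewed as a matrix by opposing its first mode to all the others.

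In the three lemmas below, $\F = \Cx$. The first two describe the slices of $D$ that have a small column space. The third shows that a short decomposition of $D$ would have to resemble the sum in \eqref{eq:D}.

We call $\mu \in \Cx^G$ \emph{rational} if there are $\varphi \in \Pi$ and a nonzero $g \in \cP_m$ such that $g(p) \ne 0$ and $\mu(p) = \varphi(p)/g(p)$ for all but at most $m$ points $p \in G$. We then write $\hat\mu := \varphi/g \in \Cx(x)[y]$.

\begin{lemma}
\label{lem:Rational}
Let $\mu_1,\mu_2,\mu_3 \in \Cx^G$ be rational, and let $\psi_1,\psi_2,\psi_3 \in \cB^d$. If $\sum_j \psi_j\mu_j = 0$ on $G$, then $\sum_j \psi_j\hat\mu_j = 0$. In particular, $\hat\mu$ is determined by $\mu$, and $\mu \mapsto \hat\mu$ is linear on every linear space of rational elements of $\Cx^G$.
\end{lemma}

\begin{proof}
Write $\hat\mu_j = \varphi_j/g_j$. The polynomial $\omega g_1g_2g_3 \sum_j \psi_j\hat\mu_j$ has degree at most $dm+(d-1)m+\sigma+2m \le (2d+2)m$ in $x$ and at most $2d-1$ in $y$. It vanishes at $\rho-3m$ points of $G$, so it is zero by (G).
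\end{proof}

\begin{lemma}
\label{lem:Expansion}
Let $U \subseteq W_1$ be a subspace of dimension at most $m$, and set
\begin{equation*}
N := \{p \in G \mid a_p \in U\}, \qquad M := \{\mu \in \Cx^G \mid \Phi_{d-2}(\mu) \in U \otimes W^{\otimes (d-2)}\}.
\end{equation*}
Then, $|N| \le \dim U$ and $\dim M \le |N| + \frac23(\dim U-|N|) + 2(m+1) + 2\sigma$.
\end{lemma}

\begin{proof}
The first inequality holds since any $m+1$ of the $a_p$ are linearly independent. Let $\mu \in M$. The class of $f\mu$ modulo $\Pi$ belongs to $U$ for every $f \in \cB^{d-2}$. The subspaces $\cP_m$ and $y^{d-2}\cP_m$ of $\cB^{d-2}$ have dimension larger than $\dim U$, so there are nonzero $g,g' \in \cP_m$ such that $g\mu \in \Pi$ and $g'y^{d-2}\mu \in \Pi$. The first relation shows that $\mu$ is rational. By Lemma~\ref{lem:Rational}, the second gives $g'y^{d-2}\hat\mu \in \Pi$. Hence, $\hat\mu = \mu^0+y\mu^1$ with $\mu^0,\mu^1 \in \Cx(x)$.

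If $\hat\mu = 0$, then $\mu$ has at most $m$ nonzero entries, so the column space of $\Phi_{d-2}(\mu)$ is spanned by the $a_p$ with $\mu(p) \ne 0$. Thus, the kernel of $\mu \mapsto \hat\mu$ on $M$ is the space $\Cx^N$ of functions supported on $N$. Let $\Theta := \Cx(x)/\cQ_m$, a quotient of vector spaces, and let $\bar M \subseteq \Theta^2$ be the image of $M$ under $\mu \mapsto (\mu^0,\mu^1)$. Then,
\begin{equation*}
\dim M \le |N| + \dim\bar M + 2(m+1+\sigma).
\end{equation*}
It remains to prove that $\dim U \ge |N| + \frac32\dim\bar M$.

The functions $\mu^0$ and $\mu^1$, with $\mu \in M$, have finitely many poles altogether. Choose $g_0 \in \Cx[x]$ of degree exactly $(d-2)m$ that vanishes neither at these poles nor on $G$. Consider the linear maps
\begin{align*}
\Lambda &: M^2 \to U : (\mu,\nu) \mapsto g_0(\mu+y\nu) \bmod \Pi, &
\Lambda' &: M^2 \to \Theta^3 : (\mu,\nu) \mapsto (\mu^0,\mu^1+\nu^0,\nu^1).
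\end{align*}
If $\Lambda(\mu,\nu) = 0$, then $g_0(\hat\mu+y\hat\nu) \in \Pi$ by Lemma~\ref{lem:Rational}. Each $f \in \{\mu^0,\mu^1+\nu^0,\nu^1\}$ then satisfies $g_0f \in \cQ_{(d-1)m}$, and hence $f \in \cQ_m$ by the choice of $g_0$. Thus, $\ker\Lambda \subseteq \ker\Lambda'$. On $\Cx^N \times \{0\}$, the map $\Lambda$ is injective and $\Lambda'$ vanishes. Therefore,
\begin{equation*}
\dim U \ge \rank\Lambda \ge |N| + \rank\Lambda'.
\end{equation*}
Finally, $\rank\Lambda' = 2\dim\bar M - \dim L$, where $L := \{f \in \Theta \mid (0,f) \in \bar M \text{ and } (f,0) \in \bar M\}$. Since $L \times L \subseteq \bar M$, we get $\rank\Lambda' \ge \frac32\dim\bar M$.
\end{proof}

\begin{lemma}
\label{lem:Rigid}
Assume that $h := \brk D < \rho$. Then, there is $I \subseteq G$ with $0 \le \kappa := h-|I| \le 216\sigma$ such that
\begin{equation}
\label{eq:Rigid}
\sum_{p \in I} \lambda_{p,i} Q_{p,i} + R_i \to D,
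\end{equation}
where $\lambda_{p,i} \in \Cx$, $R_i$ is a sum of $\kappa$ elementary tensors, and $Q_{p,i}$ is an elementary tensor whose factors converge to those of $a_p \otimes b_p^{\otimes (d-1)}$.
\end{lemma}

\begin{proof}
Let $F$ be the space of slices of $D$ along the last mode. The forms dual to the $\gamma_p$ give the slices $a_p \otimes b_p^{\otimes (d-2)}$, which span $F_0 := \Phi_{d-2}(\Cx^G)$. A nonzero $f \in \cB$ gives a slice whose component in $C \otimes W^{\otimes (d-2)}$ is $\sum_p f(p)\gamma_p \otimes b_p^{\otimes (d-2)}$, a matrix of rank larger than $m$. Hence, every element of $F$ of rank at most $m$ belongs to $F_0$, and
\begin{equation*}
\dim F = \dim F_0 + 2(m+1) = \rho-\varepsilon, \qquad \text{where } \varepsilon := \dim\ker\Phi_{d-2} - 2(m+1).
\end{equation*}

Write $D$ as a limit of sums of $h$ elementary tensors, and delete the last mode of the terms. By (F1), we obtain linearly independent rank-one matrices. Pass to a subsequence along which the lines spanned by all the factors converge and the limits $U_J$ and $E_J$ from the proof of Proposition~\ref{prop:Span} exist. The space $F$ is contained in $E_{[h]}$, with codimension at most $\varepsilon$.

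Let $J \subseteq [h]$ with $|J| \le m$, and let $N$ and $M$ be as in Lemma~\ref{lem:Expansion} for $U := U_J$. The elements of $E_J$ have their column space in $U_J$, so $E_J \cap F \subseteq \Phi_{d-2}(M)$. With $\delta := |J|-|N|$, and since $\ker\Phi_{d-2} \subseteq M$, Lemma~\ref{lem:Expansion} gives
\begin{equation*}
|J|-\varepsilon \le \dim(E_J \cap F) \le \dim\Phi_{d-2}(M) \le |J|-\varepsilon+2\sigma-\tfrac13\delta.
\end{equation*}
Thus, $\delta \le 6\sigma$, and $E_J \cap F$ has codimension at most $2\sigma-\frac13\delta$ in $\Phi_{d-2}(M)$. The latter space contains $\Delta := \spn\{a_p \otimes b_p^{\otimes (d-2)} \mid p \in N\}$, which has dimension $|N|$. Therefore,
\begin{equation*}
\dim(E_J \cap \Delta) \ge |J|-\delta-2\sigma+\tfrac13\delta \ge |J|-6\sigma.
\end{equation*}
By Proposition~\ref{prop:Span}, the terms indexed by $J$ attain at least $|J|-108\sigma$ points $p \in G$.

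A term attains at most one point, since the $a_p$ are pairwise linearly independent. For every point attained by one of the $h$ terms, select one term attaining it. At most $108\sigma$ terms are not selected. Otherwise, let $J$ consist of $108\sigma+1$ unselected terms and of the selected terms for the points that they attain. Then, $|J| \le 216\sigma+2 \le m$, and $J$ attains only $|J|-108\sigma-1$ points, a contradiction.

As $D$ is symmetric in its last $d-1$ modes, the same argument applies when the mode $d-1$ is deleted instead. All but at most $216\sigma$ terms are selected both times. Such a term attains the same point $p$ both times, because $p$ is determined by the first mode. Hence, all its factors converge, up to scaling, to those of $a_p \otimes b_p^{\otimes (d-1)}$. Distinct such terms give distinct points, and we let $I$ be the set of these points.
\end{proof}

\begin{proposition}
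\label{prop:Upper}
Over $\R$, and hence over $\Cx$, $\brk(D \oplus I_s) \le \rho$.
\end{proposition}

\begin{proof}
For $q \in [s]$, let $\beta_q := y/(x+q)$. Every product $\varphi$ of $d-1$ elements of $\cB \cup \{\beta_1,\dots,\beta_s\}$ belongs to $\Pi$. Choose $\alpha_q \in \R^G$ such that, for all $\varphi \in \Pi$, the sum $\sum_p \alpha_q(p)\varphi(p)$ is the value at $x = -q$ of $(x+q)^{d-1}$ times the coefficient of $y^{d-1}$ in $\varphi$. For a product as above, this value is one if all the factors are $\beta_q$, and zero otherwise. Define
\begin{equation*}
\tilde a_p := a_p + \sum_{q=1}^s \alpha_q(p)\zeta_q \in W_1 \oplus \R^s, \qquad
\tilde b_p := b_p + \sum_{q=1}^s \beta_q(p)\zeta_q \in W \oplus \R^s.
\end{equation*}
Contracting the last $d-1$ modes with elements of $\cB$ and with the forms dual to the $\zeta_q$ shows that $\sum_{p \in G} \tilde a_p \otimes \tilde b_p^{\otimes (d-1)} = I_s$. Thus, the curve $t \mapsto \sum_{p \in G} (\tilde a_p+t\gamma_p) \otimes (\tilde b_p+t\gamma_p)^{\otimes (d-1)}$ starts at $I_s$ and consists of tensors of border rank at most $\rho$. The projection of its initial velocity onto $W_1 \otimes W^{\otimes (d-1)}$ is $D$. The result follows from Proposition~\ref{prop:Block}.
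\end{proof}

\begin{proposition}
\label{prop:Lower}
Over $\Cx$, and hence over $\R$, $\brk D \ge \rho$.
\end{proposition}

\begin{proof}
Assume the contrary and apply Lemma~\ref{lem:Rigid}. Then, $\kappa \le m$ and
\begin{equation}
\label{eq:Missing}
|G \setminus I| = \rho-h+\kappa \ge \kappa+1.
\end{equation}
Set $\lambda_{p,i} := 0$ for $p \in G \setminus I$. Let $\tau_i$ be the maximum of $1$ and the $(\kappa+1)$th largest of the numbers $|\lambda_{p,i}|$, $p \in G$. Along a subsequence, $\tau_i \to \tau \in [1,\infty]$, and there is $H \subseteq I$ such that $|\lambda_{p,i}|/\tau_i \to \infty$ for $p \in H$, whereas $\lambda_{p,i}/\tau_i$ has a limit $\mu(p)$ for $p \notin H$. Note that $|H| \le \kappa$, and set $\mu(p) := 0$ on $H$. By \eqref{eq:Rigid},
\begin{equation*}
-\frac{R_i}{\tau_i} = L_i + \sum_{p \in H} \frac{\lambda_{p,i}}{\tau_i} Q_{p,i}, \qquad L_i \to L := \Phi_{d-1}(\mu) - \frac{1}{\tau}D,
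\end{equation*}
so Proposition~\ref{prop:Schur} applies. In particular, $\rank L \le 2m$. The component of $L$ in $C \otimes W^{\otimes (d-1)}$ is $-\frac{1}{\tau}\sum_p \gamma_p \otimes b_p^{\otimes (d-1)}$, and this sum has rank larger than $2m$ because $\cP_{2m} \subseteq \cB^{d-1}$. Hence, $\tau = \infty$ and $L = \Phi_{d-1}(\mu)$. The definition of $\tau_i$ then gives
\begin{equation}
\label{eq:Support}
|H \cup \supp\mu| \ge \kappa+1.
\end{equation}

The first conclusion of Proposition~\ref{prop:Schur} says that the map $f \mapsto f\mu \bmod (\Pi+\Cx^H)$ has rank at most $\kappa-|H|$ on the space of all $f \in \cB^{d-1}$ that vanish on $H$. Therefore,
\begin{equation*}
\cK := \{f \in \cB^{d-1} \mid f = 0 \text{ on } H \text{ and } f\mu \in \Pi+\Cx^H\}
\end{equation*}
has codimension at most $\kappa$ in $\cB^{d-1}$. It contains a nonzero $g \in \cP_m$, whose zeros include $H$, so $\mu$ is rational. For $f \in \cK$, the function $f\mu$ agrees outside $H$ with an element of $\Pi$. It is thus rational, and that element is $f\hat\mu$ by Lemma~\ref{lem:Rational}. Since $\cK$ contains a nonzero element of $y^{d-1}\cP_m$, it follows that $\hat\mu \in \Cx(x)$.

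Let $\cK_0 := \cK \cap \cP_{(d-1)m}$, a subspace of codimension at most $\kappa$ in $\cP_{(d-1)m}$. For $f \in \cK_0$, the function $f\hat\mu$ belongs to $\Pi \cap \Cx(x) = \cP_{(d-1)m}$ and agrees with $f\mu$ on $G \setminus H$. If $\hat\mu = 0$, then all elements of $\cK_0$ vanish on $H \cup \supp\mu$. If $\hat\mu \ne 0$, then $\hat\mu\cK_0$ also has codimension at most $\kappa$ in $\cP_{(d-1)m}$, and all its elements vanish on $G \setminus I$. By \eqref{eq:Support} and \eqref{eq:Missing}, both cases are impossible, because $\kappa+1$ distinct points impose independent conditions on $\cP_{(d-1)m}$.
\end{proof}

\begin{proposition}
\label{prop:Sharp}
If $r < \ovr \le \min_\ell n_\ell$ and $s = \min\{r, \lfloor (\ovr-r)/c_d \rfloor\}$, then some $D \in \cE$ satisfies \eqref{eq:Sharp}.
\end{proposition}

\begin{proof}
Let $\rho := \ovr-r+s \ge c_ds$. There is a tensor $D$ with $\brk D = \rho$ and $\brk(D \oplus I_s) \le \rho$: take $I_\rho$ if $s = 0$, and use Propositions~\ref{prop:Upper} and \ref{prop:Lower} otherwise. Adding $r-s$ terms gives $\brk(D \oplus I_r) \le \ovr$. The ranks of flattenings are additive under direct sums, so those of $D$ are at most $\ovr-r \le n_\ell-\ur$. We can thus place $D$ in $\bigotimes_\ell B_\ell$, where $B_\ell$ is a complement of $A_\ell := \spn\{x_1^\ell,\dots,x_{\ur}^\ell\}$ in $\F^{n_\ell}$.

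If $Z$ is a sum of $r$ elementary tensors and $t > 0$, then $Z+tD$ is the image of $D \oplus I_r$ under linear maps in the modes, so $Z+tD \in \cE_{\le \ovr}$. By continuity, this holds for all $Z \in \cE_{\le r}$, whence $D \in \tc{\ovr}{Z}$. The projection $\pi$ of Proposition~\ref{prop:Block} fixes $D$, vanishes on $\cT_X$, and maps the closed set $\cE_{\le \rho-1}$ into itself. As $\brk D = \rho$, the tensor $D$ is not in the closure of $\cT_X + \cE_{\le \rho-1}$.
\end{proof}

\section{Complementary results}
\label{sec:Complementary}
In this section, we keep the notation $X = \sum_{p=1}^{\ur} \xi_p \in \cM_{\ur}$ and $\ovr = \ur+k$. Section~\ref{subsec:Over} concerns decompositions with too many terms, and Section~\ref{subsec:Clarke} the Clarke tangent cone.

\subsection{Stability of overparametrized decompositions}
\label{subsec:Over}
The rank is rarely known in applications and is often overestimated. Exact decompositions with superfluous terms were studied by Lovitz and Petrov \cite{LP23}. The robust version of Kruskal's theorem in \cite{BCV14} covers approximate decompositions with the correct number of terms, under a bound on their norms. The following result allows errors and superfluous terms at the same time, and it needs no bound on the terms.

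\begin{corollary}
There are positive numbers $\delta$ and $K$, depending on $X$ and $k$, with the following property. If $Y$ is a sum of $\ur+k$ elementary tensors and $\norm{Y-X} \le \delta$, then at least $\ur-258k$ of the $\xi_p$ can be matched with distinct terms of that sum so that matched tensors are at distance at most $K\norm{Y-X}$.
\end{corollary}

\begin{proof}
Otherwise, for every $i$, there is a sum $Y_i$ with $\norm{Y_i-X} \le 1/i$ for which every matching of that size contains a pair at distance larger than $i\norm{Y_i-X}$. As there are finitely many matchings, we can choose $t_i$ with $\norm{Y_i-X} < t_i \le 2/i$ such that these distances still exceed $it_i$. This contradicts Lemma~\ref{lem:Rate}, applied with $Y'_i$ equal to the sum of $\xi_1,\dots,\xi_{\ur}$ and $k$ zero terms.
\end{proof}

\subsection{The Clarke tangent cone}
\label{subsec:Clarke}
Since $\cE_{\le \ovr}$ is closed, its Clarke tangent cone at $X$ is the intersection of the sets $\inlim_i \tc{\ovr}{X_i}$ over all sequences in $\cE_{\le \ovr}$ converging to $X$ \cite[Theorem~6.26]{RW98}. Unlike the tangent cone, it is given by the same formula as for matrices.

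\begin{corollary}
If $\ur+2k \le \min_\ell n_\ell$, then the Clarke tangent cone to $\cE_{\le \ovr}$ at $X$ is $\cT_X$.
\end{corollary}

\begin{proof}
By \eqref{eq:Bounds} with $r = \ovr$, this cone contains $\cT_X$, with equality if $k = 0$. If $k \ge 1$, choose $Y,Y' \in \cM_k$ such that the factors of $X$, $Y$ and $Y'$ are jointly linearly independent in every mode. Then, $X+Y/i \in \cM_{\ovr}$, and \eqref{eq:Bounds} applied at that point gives $\tc{\ovr}{X+Y/i} = \cT_X+\cT_Y$. The same holds for $Y'$, so the Clarke tangent cone lies in $(\cT_X+\cT_Y) \cap (\cT_X+\cT_{Y'})$. In bases extending the factors, $\cT_X$, $\cT_Y$ and $\cT_{Y'}$ are spanned by disjoint sets of basis tensors, because $d \ge 3$. The intersection is therefore $\cT_X$.
\end{proof}

\section{Connection with the additivity of the border rank}
\label{sec:Additivity}
In this section, we restate our results in terms of direct sums. In view of Proposition~\ref{prop:Block}, the formula \eqref{eq:Matrix} reflects the additivity of the rank of matrices. The border rank is not additive, as shown by Sch\"onhage \cite{Sch81} for $d = 3$ and by Christandl, Gesmundo, Micha{\l}ek and Zuiddam \cite{CGMZ21} for $d \ge 4$. In their examples, the summand that is added cheaply has dimension one in some mode, and the direct sum has a larger border rank than either summand. Tangent cones lead instead to the case where one summand is a unit tensor. This is the hardest summand to add cheaply, since $\brk(D \oplus Z) \le \brk(D \oplus I_s)$ whenever $\brk Z \le s$. The next corollary shows that, in this case, a constant fraction of $\brk D$ can be saved and a constant fraction always remains.

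\begin{corollary}
Let $d \ge 3$ and $s \ge 1$. The following statements hold over $\R$ and over $\Cx$.
\begin{enumerate}
\item Every tensor $D$ of order $d$ satisfies $\brk(D \oplus I_s) \ge s + \frac{1}{18}\brk D$.
\item For every integer $\rho \ge c_ds$, there is a tensor $D$ of order $d$ such that $\brk(D \oplus Z) = \brk D = \rho$ for every tensor $Z$ of order $d$ and border rank at most $s$.
\end{enumerate}
In particular, the largest constant that can replace $\frac{1}{18}$ for all $D$ and $s$ lies in $[\frac{1}{18}, 1-\frac{1}{c_d}]$.
\end{corollary}

\begin{proof}
The second statement follows from Propositions~\ref{prop:Upper} and \ref{prop:Lower}, and taking $\rho = c_ds$ in it gives the upper bound on the constant.

For the first statement, we combine Proposition~\ref{prop:Span} with a substitution argument as in \cite{LM18}. Let $h := \brk(D \oplus I_s)$ and write $D \oplus I_s$ as a limit of sums of $h$ elementary tensors. Delete the first mode of the terms and merge the modes $3,\dots,d$. By (F1), this gives linearly independent rank-one matrices. Along a subsequence, their span converges to a space containing the $s$ slices $\zeta_q \otimes \zeta_q^{\otimes (d-2)}$. By Proposition~\ref{prop:Span} with $c := h-s$, the second factors of all but at most $18c$ terms converge, up to scaling, to distinct vectors $\zeta_q$. In the second mode, the projection along $\F^s$ onto the space of $D$ is a limit of linear maps that annihilate these factors. Applying those maps in the second mode and the projections along $\F^s$ in the other modes expresses $D$ as a limit of sums of at most $18c$ elementary tensors. Hence, $\brk D \le 18(h-s)$.
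\end{proof}

\end{document}
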